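\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\OPT}{\mathsf{Opt}}
\newcommand{\BASE}{\mathsf{Base}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf Learning the Best Fairness Constraints for\\ Bandit-based Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform can limit bias in personalization by bounding the probability with which each group of content is shown. Many choices of bounds give the same fairness guarantee, and they can earn very different revenue. Celis, Kapoor, Salehi and Vishnoi asked how to optimize over these choices. We answer this question and determine when the best choice can be learned. For every fairness metric given by a seminorm, a single packing number characterizes the number of users needed, up to polynomial factors, and determines the exponent of $T$ in the minimax regret. A sharp threshold follows. If a platform with $k$ items may exceed its tolerance by a factor of $2$, then for every metric it can compete with the best fair policy at regret $\tilde O(\sqrt{kT})$ plus the usual cost of learning preferences. With any smaller constant factor, total variation fairness forces linear regret for $e^{\Omega(k)}$ rounds, even when preferences are known. For $g$ arbitrary overlapping groups, we give an algorithm that is exactly fair in every round, solves one linear program per round, and learns the bounds and the preferences together with nearly optimal worst-case regret.
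\end{abstract}

\section{Introduction}
A bandit algorithm that personalizes a feed ends up showing each user only what that user likes best, so two users may see entirely different news or job advertisements. Celis, Kapoor, Salehi and Vishnoi \cite{CKSV} proposed to prevent this by keeping the probability of each group of content $G_i$ between bounds $\ell_i$ and $u_i$. If $u_i-\ell_i\le\beta$, then the exposure of any two users to any group differs by at most $\beta$. Given the bounds, their algorithms learn the best policy that respects them.

A fairness requirement specifies $\beta$ but not the bounds, and the bounds matter. Suppose that the groups are disjoint and that all users like only $G_1$. The choice $[\ell_i,u_i]=[0,\beta]$ earns $\beta$ per round, while moving the first interval to $[1-\beta,1]$ earns $1$ and is equally fair. In general the best bounds depend on the whole population, which the platform does not know. Optimizing over the constraints that give the same guarantee is posed as an open question at the end of Section~6 of \cite{CKSV}. \emph{Given only a fairness metric and a tolerance, can a platform learn to earn as much as the best fair policy?}

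We show that the answer is governed by one quantity. A \emph{dilemma} is a pair of distributions that are too far apart for both to be allowed. Several dilemmas are \emph{independent} if every way of picking one distribution from each is fair. A platform must resolve each independent dilemma separately, so their number is an obstacle to learning. Our main result is that, up to polynomial factors, it is the only obstacle.

This has consequences for the tradeoff between fairness and revenue. Consider the revenue that the best fair policy gains over not personalizing at all. For every metric, half of this gain can be learned with polynomial regret. If all subsets of content are protected, any larger constant fraction requires exponentially many users. The situation is much better for an explicit list of groups, which is the setting of \cite{CKSV}. There the whole gain can be learned with one linear program per round, the same number that their fastest algorithm uses for fixed bounds.

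\section{Bandit Optimization and Personalization}
There are $k\ge2$ pieces of content, or \emph{arms}, and $\Delta$ is the set of distributions over them. We write $p(G)=\sum_{a\in G}p_a$. A user $s$ has a \emph{preference vector} $\mu^\star(s)\in[0,1]^k$. In each of $T\ge2$ rounds a user $s_t$ arrives, the algorithm picks $p_t\in\Delta$ and draws $a_t\sim p_t$, and it observes a reward in $[0,1]$ with conditional mean $\mu^\star_{a_t}(s_t)$. We abbreviate $\mu_t=\mu^\star(s_t)$. The set of users may be infinite, and arrivals may depend arbitrarily on the past.

Preferences are learned by online regression, as in \cite{FR}. From the past and $s_t$, an oracle outputs $\hat\mu_t\in[0,1]^k$ such that, however users and arms are chosen,
\[
\E\sum_{t=1}^T(\hat\mu_{t,a_t}-\mu_{t,a_t})^2\le\Est,\qquad\text{where }1\le\Est\le T.
\]
One can take $\Est=O(\log|\mathcal F|)$ if $\mu^\star$ lies in a known finite class $\mathcal F$, and $\Est=O(d\log T)$ for bounded $d$-dimensional linear models \cite{FR}. We also consider \emph{known preferences}, where the algorithm is told $\mu_t$ when the user arrives. This isolates the cost of choosing the constraints.

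\section{Our Model}
A \emph{fairness metric} is given by a compact set $\Phi\subseteq[0,1]^k$ through
\[
\|p-q\|:=\max_{f\in\Phi}|\ip f{p-q}|.
\]
The indicators of groups $G_1,\dots,G_g$ give the \emph{risk difference}, and the indicators of all subsets give \emph{total variation}. Up to scale, every seminorm on differences of distributions has this form. Metrics that are not seminorms are treated in Theorem~\ref{thm:lp} and Appendix~\ref{app}.

Fix a tolerance $\beta\in(0,1]$. A nonempty set $Q\subseteq\Delta$ is \emph{fair} if $\diam Q\le\beta$, and a policy is fair if the set of distributions it uses is fair. The best reward that $Q$ offers to a user with preferences $v$ is $h_Q(v):=\sup_{p\in Q}\ip vp$.

Before the user of round $t$ arrives, the algorithm announces a compact convex set $C_t\subseteq\Delta$. It must then choose $p_t\in C_t$. The algorithm is \emph{$\kappa$-relaxed} if $\diam C_t\le\kappa\beta$ always, and \emph{exact} if it is $1$-relaxed. The guarantee thus covers every pair of users who could arrive, including users unlike any seen so far. We compare with the best fair policy:
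\[
\OPT:=\sup_{Q\text{ fair}}\E\sum_{t=1}^Th_Q(\mu_t),\qquad
\mathsf{Regret}_T:=\OPT-\E\sum_{t=1}^T\ip{\mu_t}{p_t}.
\]
For the risk difference, $\OPT$ is the benchmark of \cite{CKSV} maximized over all bounds with $u_i-\ell_i\le\beta$. Let $\BASE:=\max_{p\in\Delta}\E\sum_t\ip{\mu_t}p$ be the best reward without personalization. Let $R_T(\kappa)$ be the minimax regret of $\kappa$-relaxed algorithms with known preferences.

The set $C_t$ has to be allowed to change. With two arms, $p_1$ gives expected mass at most $1/2$ to one of them. If only that arm is rewarding, a fixed set of total variation diameter $\beta$ loses at least $1/2-\beta$ per round. Theorem~\ref{thm:offline} covers a platform that fixes its bounds once, after seeing a sample of users.

\paragraph{The dilemma number.} For $\kappa>1$, let $\nu(\kappa)$ be the largest $m$ for which there are $x_1,y_1,\dots,x_m,y_m\in\Delta$ such that
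\begin{equation}\label{eq:dilemma}
\|x_i-y_i\|\ge\kappa\beta\ \text{ for all }i,\qquad
\|z-z'\|\le\beta\ \text{ for all }z\in\{x_i,y_i\},\ z'\in\{x_j,y_j\},\ i\ne j.
\end{equation}
It is finite because the $x_i$ are $(\kappa-1)\beta$-separated. By the triangle inequality, $\nu(\kappa)\le1$ for $\kappa>2$.

For $\delta\in(0,1]$, let $H(\delta)$ be the logarithm of the size of a smallest $\delta\beta$-net of $\Delta$. Rounding to a grid gives $H(\delta)=O(k\log(k/(\delta\beta)))$. For $g$ groups, Hoeffding's inequality shows that the empirical distributions of $O(\log(2g)/(\delta\beta)^2)$ arms form a net, so also $H(\delta)=O(\log k\,\log(2g)/(\delta\beta)^2)$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Metric}&\textbf{Dilemma number}&\textbf{Cost of choosing the constraints}\\\hline
Laminar groups&$\nu(1+\eps)\le1/(\eps\beta)$&$\mathrm{polylog}(k)$ users for constant accuracy\\\hline
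Worst family of $g$ groups&$\nu(3/2)\ge g$&$R_T(1)=\tilde\Theta(\sqrt{gT})$\\\hline
Euclidean, fixed $k\ge3$&$\nu(1+\eps)=\Theta(\eps^{-(k-2)/2})$&$R_T(1)=\tilde\Theta(\sqrt T+T^{1-2/(k-2)})$\\\hline
Total variation&$\nu(2-\delta)\ge\frac12e^{\delta^2k/16}$&$R_T(2-\delta)=\Omega(T)$ for $T\le e^{\Omega(k)}$\\\hline
Every metric&$\nu(2+\eps)\le1$&$R_T(2)=O(\sqrt{kT\log T})$\\\hline
\end{tabular}
\caption{Consequences of our results for fixed $\beta\le1/2$ and fixed $\delta$. The second and fourth rows take $k$ even. The second assumes $k\le g\le\min\{T,\frac12e^{k/64}\}$, and the third assumes $\beta\le1/(2k)$.}
\label{tab}
\end{table}

\section{Other Related Work}
The constraints are an input in \cite{CV,CKSV}. So are the minimum selection rates in \cite{Chen} and the set of available distributions in bandits with mediator feedback \cite{ECMR}. Borgs et al.\ \cite{BCIV} tie each user's distribution to the average over a fixed finite set of users. Gillen et al.\ \cite{GJKR} learn an unknown metric that compares arms within a round.

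Our requirement is the Lipschitz condition of Dwork et al.\ \cite{Dwork} with all users at the same distance. They optimize over a known population by linear programming. To generalize from a sample, Rothblum and Yona \cite{RY} allow a small fraction of pairs to be treated unfairly. Balcan et al.\ \cite{BDNP} show that extending an envy-free classifier beyond a sample can require exponentially many examples.

The closest work is that of Xue et al.\ \cite{Xue}, who also require exact fairness in every round and compete with the best fair policy. For two arms, linear rewards and a Lipschitz constraint on $d$-dimensional contexts, they obtain nearly optimal regret, of order $T^{(d-2)/(d-1)}$ for $d\ge4$. Their difficulty comes from the geometry of the contexts and ours from the metric on distributions, and neither result implies the other. We know of no earlier characterization of this problem across fairness metrics.

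We use several known ideas. Independent dilemmas are a scale-sensitive form of induced matchings, and graphs without large induced matchings have few maximal independent sets \cite{FHT}. To handle distances between $\beta$ and $\kappa\beta$ we use the disambiguation theorem of Alon, Hanneke, Holzman and Moran \cite{AHHM}. Running exponential weights along a tree of nets goes back to \cite{CL99}. Our exploration bonus is a piecewise linear form of the logarithmic barrier of \cite{FGMZ}, which builds on \cite{AL,FR}. Rakhlin and Sridharan \cite[Section 6.1]{RS} observed that the barrier method of \cite{AHR} needs only bounded function values, with no bound on gradients. We include short proofs of the versions we need.

\section{Algorithmic Results}
Our main theorem holds for every metric and every tolerance. Part (a) characterizes the time needed to reach a given accuracy, and part (b) the growth of the regret.

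\begin{theorem}\label{thm:main}
(a) Let $1\le\kappa\le2$, $0<\eps\le1$ and $\nu=\nu(\kappa+\eps)$. Then
\[
R_T(\kappa)\ge\frac{\eps\beta T}4\ \text{ for }T\le\frac{\eps\beta\nu}2,\qquad
R_T(\kappa)\le2\eps T+H(\eps/8)\sqrt{3\nu T}\ \text{ for all }T.
\]
(b) Let $\Gamma_T:=\sup_{0<\eps\le1}\eps\sqrt{T\min\{T,\nu(1+\eps)\}}$. For universal constants $c_1,c_2>0$,
\[
\frac{c_1\beta}{\log T}\,\Gamma_T-1\ \le\ R_T(1)\ \le\ c_2k^2\log^2(kT/\beta)\,\Gamma_T+1.
\]
The lower bounds hold for i.i.d.\ users. Under bandit feedback, each upper bound $U$ becomes $2U+3\sqrt{kT\,\Est}$.
\end{theorem}

The second theorem locates the threshold between polynomial and exponential learning time.

\begin{theorem}\label{thm:two}
(a) Let $B=3\sqrt{kT\,\Est}+8\sqrt{kT\log T}$. For every metric, under bandit feedback, there is a $2$-relaxed algorithm with regret at most $B$, and an exact algorithm with expected reward at least $\BASE+\frac12(\OPT-\BASE)-B$. For total variation, each solves one linear program of polynomial size per round.

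(b) Consider total variation with $k$ even and $\beta\le1/2$. Let $0<\delta\le1$ and $T\le\frac{\delta\beta}8e^{\delta^2k/64}$. Even with known preferences, every $(2-\delta)$-relaxed algorithm has regret at least $\delta\beta T/8$ on some i.i.d.\ population. Likewise, on some i.i.d.\ population, every exact algorithm has expected reward at most $\BASE+\frac{1+\delta}2(\OPT-\BASE)-\delta\beta T/8$, where the population may depend on the algorithm.
\end{theorem}

The last two theorems answer the question of \cite{CKSV} efficiently for arbitrary groups $G_1,\dots,G_g$. In the next theorem only, we are given $\alpha_i\ge1$ and $\beta_i\ge0$, and we call $Q$ fair if
\begin{equation}\label{eq:affine}
p(G_i)\le\alpha_i\,q(G_i)+\beta_i\qquad\text{for all }p,q\in Q\text{ and all }i.
\end{equation}
This includes the risk difference ($\alpha_i=1$) and an $80\%$ rule between users ($\alpha_i=5/4$, $\beta_i=0$).

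\begin{theorem}\label{thm:lp}
\textsc{Learn-Bounds} announces in every round bounds $\ell_i,u_i$ that define a fair set. It solves one linear program per round, and under bandit feedback
\[
\mathsf{Regret}_T\le3\sqrt{kT\,\Est}+8\sqrt{(k+2g)T\log T}.
\]
For the risk difference with fixed $\beta\le1/2$, this is optimal up to logarithmic factors in the following sense. If $k$ is even and $g\le\min\{T,\frac12e^{k/64}\}$, there are $g$ groups with $R_T(1)\ge c_1\beta\sqrt{gT}/(2\log T)-1$. If $T\ge kd$ is a multiple of $d$, there is a class $\mathcal F$ of size $k^d$ on which every bandit algorithm has worst-case regret at least $\beta^2\sqrt{kdT}/24$.
\end{theorem}

The upper bound involves no gap between vertices and no interior point, which both appear in the bounds of \cite{CKSV}. The next algorithm adapts to the given family of groups without computing its dilemma number.

\begin{theorem}\label{thm:offline}
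Consider the risk difference, and let $0<\eps\le1/3$ and $0<\zeta<1$. Given
\[
n=O\Big(\eps^{-2}\big((1+\nu(1+\eps^2))\,H(\eps^2/6)^2+\log(2/\zeta)\big)\Big)
\]
i.i.d.\ copies of a random preference vector $\mu$, \textsc{Fit-and-Complete} solves $g+1$ linear programs and outputs bounds with $u_i=\ell_i+\beta$. With probability at least $1-\zeta$, the set $C$ that they define satisfies $\E_\mu h_C(\mu)\ge\max_{Q\text{ fair}}\E_\mu h_Q(\mu)-6\eps$. No method guarantees expected error below $\eps\beta/4$ from $\eps\beta\,\nu(1+\eps)/2$ or fewer samples.
\end{theorem}

\begin{algorithm}[t]
\caption{\textsc{Learn-Bounds}}
\begin{algorithmic}[1]
\REQUIRE A polytope $\Theta$, described in its affine hull by at most $m$ affine inequalities $L_j\ge0$ that are strict on its relative interior, and a set $C(\theta)$ for each $\theta\in\Theta$
\FOR{$t=1,\dots,T$}
\STATE Compute $\theta_t:=\argmax_\theta\ \eta\sum_{\tau<t}\ip{\nabla_\tau}\theta+\sum_j\log L_j(\theta)$, where $\eta=\sqrt{m\log T/T}$
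\STATE Announce $C_t:=C(\theta_t)$, observe $s_t$ and obtain $\hat\mu_t$
\STATE Compute $p_t:=\argmax_{p\in C_t}\ip{\hat\mu_t}p+\sum_a\phi(p_a)$
\STATE Take supergradients $b_{t,a}$ of $\phi$ at $p_{t,a}$ such that $p_t$ maximizes $\ip{v_t}\cdot$ on $C_t$ for $v_t:=(\hat\mu_t+b_t)/2$
\STATE Draw $a_t\sim p_t$ and pass the reward to the oracle
\STATE Let $\nabla_t$ be a supergradient of $\theta\mapsto h_{C(\theta)}(v_t)$ at $\theta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\textsc{Learn-Bounds}.} Let $\gamma$ be the power of two in $[\sqrt{kT/\Est},2\sqrt{kT/\Est})$. The exploration bonus $\phi:\mathbb R\to\mathbb R$ is the concave piecewise linear function with $\phi(0)=0$ whose slope starts at $1$ and halves at each of $1/\gamma,2/\gamma,4/\gamma,\dots,1/2$. The vector $b_t$ exists by first-order optimality, and $v_t\in[0,1]^k$. For Theorem~\ref{thm:lp}, the parameter consists of the lower bounds and a distribution $c$ that witnesses their feasibility:
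\begin{equation}\label{eq:param}
C(c,\ell)=\{p\in\Delta:\ \ell_i\le p(G_i)\le\alpha_i\ell_i+\beta_i\ \ \forall i\},\qquad
\Theta=\{(c,\ell):\ c\in C(c,\ell)\}.
\end{equation}
For Theorem~\ref{thm:two}, $\Theta=\Delta$ and $C(c)$ is a ball around $c$.

\paragraph{Solving the LP.} Suppose that $C(\theta)$ is described, possibly with auxiliary variables, by linear constraints whose right-hand sides are affine in $\theta$. Since $\phi$ is a minimum of $O(\log(kT))$ affine functions, Step~4 is a linear program. Its dual solution gives Steps~5 and~7 as well. The multipliers of the pieces of $\phi$ express $b_{t,a}$ as an average of active slopes. The remaining multipliers are optimal for the program $\max_{p\in C_t}\ip{2v_t}p$. By weak duality, they give an affine upper bound on $2h_{C(\theta)}(v_t)$ that is tight at $\theta_t$, and half its gradient is $\nabla_t$.

Step~2 is a smooth concave maximization. For the risk difference, the substitution $z_i=c(G_i)-\ell_i$ turns $\Theta$ into $\Delta\times[0,\beta]^g$. The step then splits into $g$ quadratic equations and one monotone equation in a single variable.

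\paragraph{\textsc{Fit-and-Complete}.} Given samples $\mu_1,\dots,\mu_n$, first maximize $\sum_j\ip{\mu_j}{p_j}$ over all $p_1,\dots,p_n\in\Delta$ that form a fair set. This is a linear program. Put $P=\{p_1,\dots,p_n\}$ and $c=p_1$, and define the polytope
\[
M(P):=\{x\in\Delta:\ \|x-c\|\le\beta,\ \ \|x-p\|\le(1+\eps)\beta\ \ \forall p\in P\}.
\]
For $i=1,\dots,g$ in turn, add to $P$ a minimizer of $x(G_i)$ over the current $M(P)$. Finally output
\[
\ell_i=\frac{\min_{p\in P}p(G_i)+\eps\,c(G_i)}{1+\eps},\qquad u_i=\ell_i+\beta.
\]

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Notation for the proof.} Taking the closed convex hull of $Q$ changes neither $\diam Q$ nor $h_Q$. For a probability vector $w$, the Minkowski average $\sum_jw_jQ_j$ has diameter at most $\max_j\diam Q_j$ and support function $\sum_jw_jh_{Q_j}$. We can therefore run Hedge with sets as experts and announce their average. If the gains of $n$ experts lie in each round in an interval of length $r$, Hedge has regret at most $r\sqrt{T\log n/2}$ on every sequence \cite[Theorem 2.2]{CL06}.

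\paragraph{Technical lemmas.} A family of partial maps from $[M]$ to $\{0,1\}$ \emph{shatters} $S\subseteq[M]$ if every total map on $S$ is the restriction of a member.

\begin{lemma}[\cite{AHHM}]\label{lem:ahhm}
If a family $\mathcal X$ of partial maps on $[M]$ shatters no set of size greater than $d$, then there are at most $(M+1)^{d\log_2(M+1)}$ total maps such that each member of $\mathcal X$ is extended by one of them.
\end{lemma}
\begin{proof}
Let $s(\mathcal X)\le(M+1)^d$ count the shattered sets, and let $\mathcal X_{e,b}$ consist of the members that map $e$ to $b$. A set shattered by $\mathcal X_{e,0}$ or $\mathcal X_{e,1}$ omits $e$. If it is shattered by both, then its union with $\{e\}$ is shattered by $\mathcal X$. Hence $s(\mathcal X)\ge s(\mathcal X_{e,0})+s(\mathcal X_{e,1})$.

To extend $\chi\in\mathcal X$, scan $e=1,\dots,M$. Let $b$ maximize $s(\mathcal X_{e,b})$, with ties going to $0$. If $\chi(e)=1-b$, write $1-b$ and replace $\mathcal X$ by $\mathcal X_{e,1-b}$. Otherwise write $b$. Each replacement at least halves $s$, and $s\ge1$ because $\chi$ remains in the family. So there are at most $d\log_2(M+1)$ replacements, and their positions determine the output.
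\end{proof}

The next lemma is the main step. It shows that when there are few independent dilemmas, a short list of slightly larger sets contains all fair sets.

\begin{lemma}\label{lem:cont}
Let $D\ge\beta$, $\kappa>1$ and $0<\delta\le1$. There is a family $\mathcal K$ of subsets of $\Delta$ with $\log|\mathcal K|\le6\nu(\kappa)H(\delta)^2$ such that each member has diameter at most $\kappa D+2(\kappa+1)\delta\beta$, and every set of diameter at most $D$ lies in a member.
\end{lemma}
\begin{proof}
Let $N$ be a smallest $\delta\beta$-net and let $D'=D+2\delta\beta$. Call a pair of points of $N$ \emph{far} if their distance exceeds $\kappa D'$. For $Q$ of diameter at most $D$, let $Q_N$ consist of the points of $N$ within $\delta\beta$ of $Q$. Then $\diam Q_N\le D'$, so $Q_N$ contains at most one endpoint of each far pair. Let $\chi_Q$ be the partial map on far pairs that selects this endpoint when it exists.

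Suppose that the maps $\chi_Q$ shatter $m$ far pairs. Any two endpoints taken from different pairs then lie in a common $Q_N$, so they are within $D'$ of each other. Contract all the endpoints towards one point of $\Delta$ by the factor $\beta/D'\le1$. The resulting pairs satisfy \eqref{eq:dilemma}, so $m\le\nu(\kappa)$.

There are fewer than $|N|^2$ far pairs. Lemma~\ref{lem:ahhm} thus gives at most $\exp(6\nu(\kappa)H(\delta)^2)$ total maps that extend all the $\chi_Q$. For such a map $\chi$, let $S_\chi$ consist of the points of $N$ that $\chi$ selects in every far pair containing them. No far pair lies inside $S_\chi$, so $\diam S_\chi\le\kappa D'$. If $\chi$ extends $\chi_Q$, then $Q_N\subseteq S_\chi$. Let $\mathcal K$ consist of the closed $\delta\beta$-neighborhoods in $\Delta$ of the nonempty sets $S_\chi$.
\end{proof}

By Zorn's lemma, every fair set lies in an inclusion-maximal fair set. Maximal sets are compact and convex. We measure the distance between two of them by $\sup_{v\in[0,1]^k}|h_Q(v)-h_{Q'}(v)|$.

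\begin{lemma}\label{lem:max}
For $0<\eps\le1/(2k)$, the maximal fair sets have a $2k\eps$-net $\mathcal N$, consisting of maximal fair sets, with $\log|\mathcal N|\le6\nu(1+\eps)H(\eps/6)^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cont} with $D=\beta$, $\kappa=1+\eps$ and $\delta=\eps/6$. The members of $\mathcal K$ have diameter at most $(1+2\eps)\beta$. Let $Q$ be maximal, with $Q\subseteq K\in\mathcal K$.

There is $c\in Q$ with $\|c-q\|\le(1-1/k)\beta$ for all $q\in Q$. This is Bohnenblust's bound \cite{Boh}. Indeed, the conditions for any $k$ points $q$ are met by their average, and Helly's theorem applies in dimension $k-1$.

Let $\lambda=2k\eps$, $x\in K$ and $x'=(1-\lambda)x+\lambda c$. For every $q\in Q$,
\[
\|x'-q\|\le(1-\lambda)(1+2\eps)\beta+\lambda(1-1/k)\beta\le\beta.
\]
Maximality gives $x'\in Q$. Hence $h_K-\lambda\le h_Q\le h_K$ on $[0,1]^k$. It suffices to pick one maximal set from each $K$ that contains one.
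\end{proof}

\begin{lemma}\label{lem:bandit}
Let compact convex sets $C_t$ be chosen by any rule based on the past, and follow Steps 4--6 of \textsc{Learn-Bounds}. For every nonempty $Q\subseteq\Delta$,
\[
\E\sum_t\big(h_Q(\mu_t)-\ip{\mu_t}{p_t}\big)\le2\,\E\sum_t\big(h_Q(v_t)-h_{C_t}(v_t)\big)+3\sqrt{kT\,\Est}.
\]
\end{lemma}
\begin{proof}
Fix a round and drop the index $t$. Put $e=\mu-\hat\mu$ and $Z=\sum_ap_ae_a^2$. By the definition of $\phi$, we have $b_ap_a\le1/\gamma$, and either $b_a=1$ or $b_ap_a\ge1/(2\gamma)$. Using $|e_a|\le1$ in the first case and AM--GM in the second,
\[
|e_a|\le b_a+\tfrac\gamma2p_ae_a^2.
\]
It follows that $h_Q(\mu)\le2h_Q(v)+\gamma Z/2$, and that
\[
2h_C(v)=\ip{\hat\mu+b}p\le\ip\mu p+2\ip bp+\gamma Z/2\le\ip\mu p+2k/\gamma+\gamma Z/2.
\]
Add these inequalities and sum over $t$. Since $\E\sum_tZ_t\le\Est$, the error terms total at most $2kT/\gamma+\gamma\,\Est\le3\sqrt{kT\,\Est}$.
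\end{proof}

\paragraph{The upper bounds.} We give rules for choosing $C_t$ from $v_1,\dots,v_{t-1}$ that bound $\sum_t(h_Q(v_t)-h_{C_t}(v_t))$ for all fair $Q$ and all sequences in $[0,1]^k$. With known preferences, take $v_t=\mu_t$. Under bandit feedback, apply Lemma~\ref{lem:bandit}.

For (a), apply Lemma~\ref{lem:cont} with $D=\beta$, ratio $\kappa+\eps\le3$ and $\delta=\eps/8$. The members have diameter at most $(\kappa+2\eps)\beta$. Contract each towards a point of $\Delta$ by the factor $\kappa/(\kappa+2\eps)\ge1-2\eps$. This gives diameter at most $\kappa\beta$ and lowers the support function by at most $2\eps$. Hedge over the closed convex hulls of these sets gives the claim.

For (b), we may assume that $Q$ is maximal. Let $r_j=2^{-j}$ and $\eps_j=r_j/(2k)$. Let $J$ be the largest integer in $[0,\lceil\log_2T\rceil]$ such that $\nu(1+\eps_j)\le T$ for all $1\le j\le J$. Either $r_JT\le1$, or $\nu(1+\eps_{J+1})>T$ and so $\Gamma_T\ge\eps_{J+1}T$. In both cases $r_JT\le1+4k\Gamma_T$.

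Let $\mathcal N_0$ consist of one maximal set, and for $j\geq1$ let $\mathcal N_j$ be the $r_j$-net from Lemma~\ref{lem:max}. Form a tree with levels $\mathcal N_0,\dots,\mathcal N_J$ by attaching each node to a nearest node of the previous level. Delete the branches that do not reach level $J$. Each leaf proposes its own set. Each other node runs Hedge over its children and proposes the average of their proposals. We announce the proposal of the root, which is fair.

The leaves below a node of level $j-1$ are within $r_{j-1}+r_j+\dots\le4r_j$ of that node. Its children's gains therefore lie in an interval of length $8r_j$. With $H=H(\eps_J/6)=O(k\log(kT/\beta))$, the regret of this node is at most
\[
8r_jH\sqrt{3T\nu(1+\eps_j)}\le28\,kH\,\Gamma_T.
\]
Summing along the path to the leaf nearest to $Q$ bounds the total by $r_JT+28JkH\Gamma_T$, as required.

\paragraph{The lower bound in (a).} Take $m=\nu$ pairs that satisfy \eqref{eq:dilemma} with ratio $\kappa+\eps$. By convexity, points on different segments $[x_i,y_i]$ are within $\beta$ of each other. After swapping endpoints and shortening segments, we may thus assume that there are $f_i\in\Phi$ with
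\begin{equation}\label{eq:norm}
\|x_i-y_i\|=\ip{f_i}{x_i-y_i}=(\kappa+\eps)\beta.
\end{equation}
Let user $(i,+1)$ have preferences $f_i$, and let user $(i,-1)$ have preferences $\one-f_i$. Every $C\subseteq\Delta$ satisfies
\begin{equation}\label{eq:width}
h_C(f_i)+h_C(\one-f_i)\le1+\diam C.
\end{equation}
Draw $\sigma\in\{\pm1\}^m$ uniformly, and let the population be uniform on the users $(i,\sigma_i)$. The set that contains $x_i$ when $\sigma_i=1$ and $y_i$ otherwise is fair. Averaged over $\sigma$, it earns $\frac12(1+(\kappa+\eps)\beta)$ per round.

If the index $i$ in round $t$ has not appeared before, then $\sigma_i$ is still uniform given $C_t$. By \eqref{eq:width}, the algorithm then earns at most $\frac12(1+\kappa\beta)$ in expectation. The index has appeared before with probability at most $T/m$. So the algorithm's average reward per round is at most
\begin{equation}\label{eq:learner}
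\tfrac12(1+\kappa\beta)+T/(2m).
\end{equation}
For $T\le\eps\beta m/2$, the regret averaged over $\sigma$ is at least $\eps\beta T/4$.

\paragraph{The lower bound in (b).} Fix $\eps$ with $m:=\min\{T,\nu(1+\eps)\}\ge1$, and take $m$ pairs as in \eqref{eq:norm} with $\kappa=1$. Let $\rho=\sqrt{m/T}/(A\log T)$ for a large constant $A$. Given uniform $\sigma$, a user now has a uniform index $i$ and a random sign of mean $\rho\sigma_i$. For $w\in[-1,1]^m$ define
\[
W(w):=\sup_{C\text{ fair}}\frac1m\sum_i\Big(\frac{1+\rho w_i}2h_C(f_i)+\frac{1-\rho w_i}2h_C(\one-f_i)\Big)-\frac{1+\beta}2.
\]
The function $W$ is convex and at most $1$, and $W(0)\le0$ by \eqref{eq:width}. The best fair policy earns $\frac{1+\beta}2+W(\sigma)$ per round.

From each segment $[x_i,y_i]$ take the piece of length $\beta$ that ends at $x_i$ if $\sigma_i=1$, and at $y_i$ otherwise. The union $C$ of these pieces is fair. With $z_i=\frac12\ip{f_i}{x_i+y_i}$,
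\[
h_C(f_i)\ge z_i+\tfrac\beta2+\tfrac{\sigma_i\eps\beta}2,\qquad
h_C(\one-f_i)\ge1-z_i+\tfrac\beta2-\tfrac{\sigma_i\eps\beta}2.
\]
Substituting and averaging over $\sigma$ gives $\overline W:=\E W(\sigma)\ge\rho\eps\beta/2$.

Fix a round, and let $S_i$ be the sum of the signs of the earlier users with index $i$. The posterior mean of $\sigma_i$ is $w_i=\tanh(S_i\operatorname{artanh}\rho)$, and $|w_i|\le\rho|S_i|$. The algorithm earns at most $\frac{1+\beta}2+\E W(w)$ in this round. Given $\sigma$, the sum $S_i$ has independent terms in $\{0,\pm1\}$, variance at most $T/m$, and mean at most $\sqrt{T/m}$ in absolute value. Since $T/m\ge1$, Bernstein's inequality gives $\Pr(|S_i|>1/(2\rho))\le T^{-2}$ for large enough $A$. So $\|w\|_\infty\le1/2$ with probability at least $1-1/T$.

The law of $w$ is invariant under changing the signs of coordinates. Also, $a\mapsto\E W(a_1\sigma_1,\dots,a_m\sigma_m)$ is convex and even in each coordinate, hence nondecreasing in each $|a_i|$. Conditioning on the magnitudes $|w_i|$, when they are all at most $1/2$, the mean of $W(w)$ is therefore at most $\E W(\sigma/2)\le\overline W/2$. Thus $\E W(w)\le\overline W/2+1/T$. The regret averaged over $\sigma$ is at least
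\[
T\overline W/2-1\ge\frac{\eps\beta\sqrt{mT}}{4A\log T}-1.
\]
Taking the supremum over $\eps$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:two}}
\paragraph{Technical lemmas.} The first lemma analyzes Step 2 of \textsc{Learn-Bounds}.

\begin{lemma}[cf.\ \cite{AHR,RS}]\label{lem:barrier}
Let $\psi_t:\Theta\to[0,1]$ be concave, and let $\nabla_t$ be a supergradient of $\psi_t$ at $\theta_t$. Then $\sum_t(\psi_t(\theta)-\psi_t(\theta_t))\le4\sqrt{mT\log T}$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
If $\eta>1/4$, the bound exceeds $T$. Otherwise let $F_t$ be the objective in Step~2. For a point $\theta_t+z$ of the relative interior with $z\neq0$, put $\xi_j=L_j(\theta_t+z)/L_j(\theta_t)-1$ and $r=\|\xi\|_2>0$. The point $\theta_t-z/r$ lies in $\Theta$. Since $\psi_t$ takes values in $[0,1]$, the supergradient inequality at this point gives $\ip{\nabla_t}z\le r$. By first-order optimality of $\theta_t$,
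\[
F_t(\theta_t)-F_t(\theta_t+z)=\sum_j\big(\xi_j-\log(1+\xi_j)\big)\ge\frac{r^2}{2(1+r)}.
\]
The quantity $\eta r-r^2/(2(1+r))$ is at most $0$ for $r\ge1$, and at most $\eta r-r^2/4\le\eta^2$ for $r\le1$. Hence $\max F_{t+1}\le\max F_t+\eta\ip{\nabla_t}{\theta_t}+\eta^2$.

Sum over $t$ and evaluate $F_{T+1}$ at $\theta'=(1-1/T)\theta+\theta_1/T$. Since $L_j(\theta')\ge L_j(\theta_1)/T$,
\[
\sum_t\big(\psi_t(\theta')-\psi_t(\theta_t)\big)\le\sum_t\ip{\nabla_t}{\theta'-\theta_t}\le\frac{m\log T}\eta+\eta T=2\sqrt{mT\log T}.
\]
Finally, $\psi_t(\theta')\ge\psi_t(\theta)-1/T$ by concavity, and $1\le2\sqrt{mT\log T}$.
\end{proof}

Suppose that the sets $C(\theta)$ are nonempty and compact, and that $\{(\theta,p):p\in C(\theta)\}$ is convex. Then $\theta\mapsto h_{C(\theta)}(v_t)$ is concave with values in $[0,1]$. Lemmas~\ref{lem:bandit} and~\ref{lem:barrier} give, for every $\theta\in\Theta$,
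\begin{equation}\label{eq:master}
\E\sum_t\big(h_{C(\theta)}(\mu_t)-\ip{\mu_t}{p_t}\big)\le3\sqrt{kT\,\Est}+8\sqrt{mT\log T}.
\end{equation}

\begin{lemma}\label{lem:code}
Let $k$ be even, $\beta\le1/2$ and $0<\delta\le1$. Total variation has $\nu(2-\delta)\ge\frac12e^{\delta^2k/16}$. For each $g\le\frac12e^{\delta^2k/16}$, there are $g$ groups whose risk difference has $\nu(2-\delta)\ge g$.
\end{lemma}
\begin{proof}
Take a maximal family $w_1,\dots,w_m\in\{\pm1\}^{k/2}$ with $|\ip{w_i}{w_j}|\le\delta k/4$ for $i\ne j$. By Hoeffding's inequality, each $w_i$ excludes at most a $2e^{-\delta^2k/16}$ fraction of the cube. So $m\ge\frac12e^{\delta^2k/16}$.

Let $z_i=(w_i,-w_i)$ and $\tau=2\beta/(1+\delta/2)\le1$. Put $x_i=(\one+\tau z_i)/k$ and $y_i=(\one-\tau z_i)/k$. For $i\ne j$, the vectors $\pm z_i$ and $\pm z_j$ differ in at most $(1+\delta/2)k/2$ coordinates. So points of different pairs have total variation distance at most $\tau(1+\delta/2)/2=\beta$. The group $G_i=\{a:z_{i,a}=1\}$ satisfies $x_i(G_i)-y_i(G_i)=\tau\ge(2-\delta)\beta$. Both claims follow.
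\end{proof}

\paragraph{Proof of (a).} Take $\Theta=\Delta$, so that $m=k$. The sets $C(c)=\{p\in\Delta:\|p-c\|\le\beta\}$ have diameter at most $2\beta$, and a fair $Q$ lies in $C(q)$ for any $q\in Q$. The first claim follows from \eqref{eq:master}.

For the second, use balls of radius $\beta/2$, which are fair. Let $p_0$ attain $\BASE$. The ball around $(q+p_0)/2$ contains $(Q+p_0)/2$, whose support function is $\frac12h_Q+\frac12\ip\cdot{p_0}$. Apply \eqref{eq:master} again.

A total variation ball of radius $r$ is described by $w_a\ge p_a-c_a$, $w_a\ge0$ and $\sum_aw_a\le r$, with auxiliary variables $w_a$. This gives the linear program.

\paragraph{Proof of (b).} Lemma~\ref{lem:code} gives $m=\nu(2-\delta/2)\ge\frac12e^{\delta^2k/64}$, so $T\le\delta\beta m/4$. The first claim is Theorem~\ref{thm:main}(a) with $\kappa=2-\delta$ and $\eps=\delta/2$.

For the second, use the same random population. Averaged over $\sigma$, we have $\OPT/T\ge\frac12+(1-\delta/4)\beta$. We also have $\BASE/T\ge\frac12$ on average, since any fixed distribution earns $\frac12$. So the average of $\frac{1+\delta}2\OPT+\frac{1-\delta}2\BASE$ is at least
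\[
T\big(\tfrac12+\tfrac\beta2(1+\delta)(1-\delta/4)\big)\ge T\big(\tfrac{1+\beta}2+\tfrac{\delta\beta}4\big).
\]
The argument for \eqref{eq:learner}, with $\diam C_t\le\beta$, shows that an exact algorithm earns on average at most $T(\frac{1+\beta}2+\frac{\delta\beta}8)$. Some $\sigma$ realizes the difference.\qed

\paragraph{The exponent is nearly the largest possible.} For any metric, take $m$ pairs that satisfy \eqref{eq:dilemma} with $\kappa=2-\delta$. Put $d_i=x_i-y_i$, oriented so that $\ip{f_i}{d_i}\ge\kappa\beta$ for some $f_i\in\Phi$. For $i\ne j$, each of $d_i\pm d_j$ is a sum of two differences across pairs, so
\begin{equation}\label{eq:pm}
\|d_i\pm d_j\|\le2\beta.
\end{equation}
Thus the matrix $(\ip{f_i}{d_j}/\beta)_{i,j}$ has diagonal entries at least $1$ and other entries at most $\delta$ in absolute value. By a theorem of Alon \cite{Alon}, such a matrix has rank $\Omega(\log m/(\delta^2\log(1/\delta)))$ when $m^{-1/2}\le\delta<1/4$. Its rank is at most $k$. Hence every metric has $\nu(2-\delta)\le\max\{\delta^{-2},e^{O(k\delta^2\log(1/\delta))}\}$ for $\delta<1/4$.

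\subsection{Proof of Theorem \ref{thm:lp}}
The polytope $\Theta$ in \eqref{eq:param} is described by $k+2g$ inequalities. We treat as equations those that are tight on all of $\Theta$. For $(c,\ell)\in\Theta$, the set $C(c,\ell)$ contains $c$. It is fair because $p(G_i)\le\alpha_i\ell_i+\beta_i\le\alpha_iq(G_i)+\beta_i$ for all its members $p,q$. Conversely, if $Q$ satisfies \eqref{eq:affine}, then $Q\subseteq C(c,\ell)$ for any $c\in Q$ and $\ell_i=\inf_{q\in Q}q(G_i)$. The upper bound follows from \eqref{eq:master}.

For the first lower bound, Lemma~\ref{lem:code} gives $g$ groups with $\nu(3/2)\ge g$. Then $\Gamma_T\ge\frac12\sqrt{gT}$, and Theorem~\ref{thm:main}(b) applies.

The second follows the argument of \cite{ACFS}. Let $d$ users arrive $n=T/d\ge k$ times each, and put $\xi=\frac\beta6\sqrt{k/n}$. Each user independently has one uniformly random good arm with Bernoulli rewards of mean $\frac12+\xi$. The other arms have mean $\frac12$. There are $k^d$ such models.

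Fix a user. Let $N_a$ count that user's draws of arm $a$. Let $\E_a$ refer to the case that $a$ is the good arm, and $\E_0$ to the case that this user has none. We have $\mathrm{kl}(\frac12,\frac12+\xi)\le4\xi^2$, so the chain rule and Pinsker's inequality give $\E_aN_a\le\E_0N_a+n\xi\sqrt{2\,\E_0N_a}$. Averaging over $a$, the good arm is drawn with expected frequency at most $1/k+\xi\sqrt{2n/k}\le1/k+\beta/4$. The fair set $(1-\beta)\one/k+\beta\Delta$ allows frequency at least $1/k+\beta/2$. The regret is therefore at least $T\xi\beta/4=\beta^2\sqrt{kdT}/24$.\qed

\subsection{Proof of Theorem \ref{thm:offline}}
Let $D=(1+\eps)\beta$. Throughout the algorithm, $P\subseteq M(P)$ and the set $M(P)$ only shrinks. Let $P$ and $M=M(P)$ denote the final sets. A minimizer was added for each group, so every $x\in M$ satisfies
\[
\min_{p\in P}p(G_i)\le x(G_i)\le\min_{p\in P}p(G_i)+D\qquad\text{for all }i.
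\]
Hence $(x+\eps c)/(1+\eps)\in C$, and $h_C\ge h_M-\eps$.

Apply Lemma~\ref{lem:cont} with this $D$, with $\kappa=1+\eps^2$ and with $\delta=\eps^2/6$. Some $K\in\mathcal K$ contains $P$, and $\diam K\le D+3\eps^2\beta$. Let $c'$ be a point of a fixed smallest $\delta\beta$-net with $\|c'-c\|\le\delta\beta$, and put
\[
K'=\{x\in K:\|x-c'\|\le(1+\delta)\beta\}\supseteq P.
\]
For $x\in K'$, let $x'=(1-3\eps)x+3\eps c$. Then $\|x'-c\|\le(1-3\eps)(1+2\delta)\beta\le\beta$. For $p\in P$ we have $\|c-p\|\le\beta=D-\eps\beta$, so
\[
\|x'-p\|\le(1-3\eps)(D+3\eps^2\beta)+3\eps(D-\eps\beta)\le D.
\]
Thus $x'\in M$, and $h_C\ge h_{K'}-4\eps$.

The set $K'$ belongs to a family of at most $\exp(6\nu(\kappa)H(\delta)^2+H(\delta))$ sets that does not depend on the sample. Add to this family an optimal fair set $Q$, which exists by compactness. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ the sample means of all these support functions are within $\eps$ of their expectations. Since $K'$ contains the solution of the first linear program, $\sum_jh_{K'}(\mu_j)\ge\sum_jh_Q(\mu_j)$. Therefore $\E_\mu h_C\ge\E_\mu h_{K'}-4\eps\ge\E_\mu h_Q-6\eps$.

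The lower bound is the argument for \eqref{eq:learner} with $\kappa=1$, where the sample takes the place of the earlier rounds.\qed

\subsection{Laminar Constraints and Euclidean Distance}
It remains to compute two dilemma numbers in Table~\ref{tab}. Let $0<\eps\le1$, and take $m$ pairs that satisfy \eqref{eq:dilemma} with $\kappa=1+\eps$.

\paragraph{Laminar groups.} Suppose that any two groups are nested or disjoint. After relabeling, pair $i$ has a group $G_i$ with $x_i(G_i)-y_i(G_i)\ge(1+\eps)\beta$. Put $l_i=x_i(G_i)-\beta\ge\eps\beta$. For $j\ne i$,
\[
l_i\le x_j(G_i)\le y_i(G_i)+\beta\le l_i+\beta-\eps\beta.
\]
If $G_i=G_j$, this gives both $l_j<l_i$ and $l_i<l_j$. So the groups are distinct, and they form a forest under inclusion. If $G_i$ has children $G_{j_1},\dots,G_{j_r}$, then
\[
\beta+l_{j_1}+\dots+l_{j_r}\le x_{j_1}(G_i)\le l_i+\beta-\eps\beta.
\]
By induction, $l_i$ is at least $\eps\beta$ times the size of the subtree at $G_i$. The roots are disjoint, and $x_1$ gives mass at least $l_i$ to each root $G_i$. Hence $\nu(1+\eps)\le1/(\eps\beta)$. Since $g\le2k$, Theorem~\ref{thm:offline} needs only $\mathrm{poly}(\log k,1/\eps,1/\beta)$ users to set all the bounds with constant confidence.

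\paragraph{Euclidean distance.} Let $\Phi=\{(\one+z)/2:\|z\|_2\le1\}$, so that $\|p-q\|=\frac12\|p-q\|_2$. Assume $k\ge3$ and $\beta\le1/(2k)$. Let $\omega$ be the angle between the lines spanned by $x_i-y_i$ and $x_j-y_j$. Projecting \eqref{eq:pm} onto the bisector gives $\cos(\omega/2)\le1/(1+\eps)$. Conversely, suppose that unit vectors $z_i\perp\one$ span lines whose angles all satisfy this inequality. Then the pairs $\one/k\pm(1+\eps)\beta z_i$ lie in $\Delta$ and satisfy \eqref{eq:dilemma}.

So $\nu(1+\eps)$ is the packing number of lines in $\mathbb R^{k-1}$ at an angle of order $\sqrt\eps$. For fixed $k$ this is $\Theta(\eps^{-(k-2)/2})$. By Theorem~\ref{thm:main}(b), $R_T(1)$ is $\tilde\Theta(\sqrt T)$ for $k\le6$ and $\tilde\Theta(T^{1-2/(k-2)})$ for $k>6$.

\section{Conclusion}
The cost of learning the best constraints for a fairness metric is governed by its number of independent dilemmas. For an explicit list of groups, the bounds can be learned together with the preferences using one linear program per round. When all subsets of content are protected, polynomially many users guarantee half of the gain from fair personalization, and no larger constant fraction.

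Two gaps remain. The bounds in Theorem~\ref{thm:main}(b) differ by a factor $k^2/\beta$ times logarithms, and we do not know whether a power of $k$ is necessary. Also, the algorithms of Theorem~\ref{thm:main} are not efficient. Theorem~\ref{thm:offline} adapts efficiently to the dilemma number for i.i.d.\ users, and it would be interesting to do the same for arbitrary arrivals.

\begin{thebibliography}{99}\small
\bibitem{AL} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
\bibitem{AHR} J.~Abernethy, E.~Hazan and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing} 18, 2009.
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021. arXiv:2107.08444.
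\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 2002.
\bibitem{BDNP} M.-F.~Balcan, T.~Dick, R.~Noothigattu and A.~Procaccia. Envy-free classification. NeurIPS, 2019.
\bibitem{Boh} F.~Bohnenblust. Convex regions and projections in Minkowski spaces. \emph{Annals of Mathematics} 39, 1938.
\bibitem{BCIV} C.~Borgs, J.~Chayes, C.~Ikeokwu and E.~Vitercik. Disincentivizing polarization in social networks. Preprint, 2023.
\bibitem{CKSV} L.~E.~Celis, S.~Kapoor, F.~Salehi and N.~K.~Vishnoi. An algorithmic framework to control bias in bandit-based personalization. arXiv:1802.08674, 2018.
\bibitem{CV} L.~E.~Celis and N.~K.~Vishnoi. Fair personalization. arXiv:1707.02260, 2017.
\bibitem{CL99} N.~Cesa-Bianchi and G.~Lugosi. On prediction of individual sequences. \emph{Annals of Statistics} 27, 1999.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
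\bibitem{Chen} Y.~Chen, A.~Cuellar, H.~Luo, J.~Modi, H.~Nemlekar and S.~Nikolaidis. Fair contextual multi-armed bandits: Theory and experiments. arXiv:1912.08055, 2019.
\bibitem{Dwork} C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold and R.~Zemel. Fairness through awareness. ITCS, 2012.
\bibitem{ECMR} K.~Eldowa, N.~Cesa-Bianchi, A.~M.~Metelli and M.~Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
\bibitem{FHT} M.~Farber, M.~Hujter and Z.~Tuza. An upper bound on the number of cliques in a graph. \emph{Networks} 23, 1993.
\bibitem{FGMZ} D.~Foster, C.~Gentile, M.~Mohri and J.~Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{FR} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
\bibitem{GJKR} S.~Gillen, C.~Jung, M.~Kearns and A.~Roth. Online learning with an unknown fairness metric. arXiv:1802.06936, 2018.
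\bibitem{RS} A.~Rakhlin and K.~Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.
\bibitem{RY} G.~Rothblum and G.~Yona. Probably approximately metric-fair learning. ICML, 2018.
\bibitem{Xue} G.~Xue, F.~Wang, F.~Jiang, Z.~Zhao and Y.~Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.
\end{thebibliography}

\appendix
\section{Other Discrimination Metrics}\label{app}
The characterization of learning time extends beyond seminorms. Let $\mathcal R\subseteq\Delta\times\Delta$ be closed, convex and symmetric, and suppose that it contains every pair $(p,p)$. Call $Q$ fair if $Q\times Q\subseteq\mathcal R$. Closed convex hulls and Minkowski averages of fair sets are again fair.

Measure distances between pairs in the $\ell_1$ norm of $\mathbb R^{2k}$. Suppose that for some $c\in\Delta$ and $\rho\in(0,1]$, the set $\mathcal R$ contains the ball of radius $\rho$ around $(c,c)$ in the affine hull of $\Delta\times\Delta$. With $c$ uniform and $\rho=\Omega(1/k)$, this covers a fixed ratio bound $\alpha>1$ on any family of groups. It also covers a fixed positive bound on the Hellinger distance, or on the Kullback--Leibler divergence in both directions.

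For $0<\eps\le1$, let $\nu$ be the largest number of pairs $(x_i,y_i)$, each at distance at least $\eps$ from $\mathcal R$, such that any two points from different pairs form a member of $\mathcal R$.

\begin{theorem}
With known preferences, the minimax regret of algorithms that always announce fair sets is at least $\eps T/8$ for $T\le\eps\nu/8$. For all $T$ it is at most $3\eps T/\rho+O\big(k\log(k/(\rho\eps))\sqrt{\nu T}\big)$.
\end{theorem}
\begin{proof}
Separating $(x_i,y_i)$ from $\mathcal R$ gives $f_i,f_i'\in[0,1]^k$ such that
\[
\ip{f_i}{x_i}+\ip{f_i'}{y_i}\ge h_C(f_i)+h_C(f_i')+\eps/2\qquad\text{for every fair }C.
\]
Use $f_i'$ in place of $\one-f_i$ in the lower bound of Theorem~\ref{thm:main}(a). The average regret per round is at least $\eps/4-T/\nu\ge\eps/8$.

For the upper bound, we may assume $3\eps\le\rho$. By convexity, if a pair is within $\lambda\rho$ of $\mathcal R$, where $\lambda\le1$, then the contraction $p\mapsto(1-\lambda)p+\lambda c$ maps it into $\mathcal R$. This contraction moves any pair by at most $4\lambda$.

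Repeat the proof of Lemma~\ref{lem:cont} with an $\ell_1$-net $N$ of $\Delta$ of radius $\rho\eps/8$, for which $\log|N|=O(k\log(k/(\rho\eps)))$. Call a pair far if its distance from $\mathcal R$ exceeds $2\eps$. For fair $Q$, all pairs from $Q_N$ are within $\rho\eps/4$ of $\mathcal R$. Given a shattered family of far pairs, the contraction with $\lambda=\eps/4$ therefore puts all cross pairs into $\mathcal R$, and it leaves each far pair at distance at least $\eps$. So a shattered family has size at most $\nu$.

We obtain at most $\exp(6\nu\log^2|N|)$ sets such that every fair set lies in one of them, and all pairs from any one of them are within $3\eps$ of $\mathcal R$. The contraction with $\lambda=3\eps/\rho$ makes these sets fair and lowers their support functions by at most $\lambda$. Hedge over the contracted sets gives the bound.
\end{proof}

Lemma~\ref{lem:bandit} transfers this upper bound to bandit feedback as before.

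\end{document}
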